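# Skew Distributions as Finite Mixtures of Symmetric Unimodal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a skew density is a finite mixture of symmetric unimodal densities, and how many components are needed. On the circle, every positive smooth density is exactly such a mixture. So is every Kato–Jones density, and for the extremal members of that family we find the number of components up to a bounded error as the concentration grows. On the line, a regular unimodal density with at least exponentially decaying tails is such a mixture if and only if its mid-quantile function is bounded. When the tails are unbalanced, we find the exact asymptotic number of components needed for a given accuracy, in terms of Bowley's coefficient of skewness. As a consequence, distinguishing a skew-normal distribution from a mixture of $m$ symmetric unimodal distributions takes a sample size doubly exponential in $m$.

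## 1. Introduction

A skew histogram can be explained in two ways. The population may be homogeneous and have a skew distribution, or it may consist of several groups, each distributed symmetrically about its own centre. Pearson (1895) asked how a true skew curve can be told from a compound one. The question has usually been studied within parametric families, as in Schork and Schork (1988), and the answer then depends on the shape assumed for the components.

Nagasaki et al. (2022) raised the question for general symmetric components while modelling daily traffic with the circular distributions of Kato and Jones (2015). They showed that an asymmetric Kato–Jones density is not a finite mixture of symmetric densities, provided that the components have positive cosine moments and the centres satisfy a rationality condition. They also excluded finite mixtures of wrapped Cauchy densities. These are the closest earlier results that we know of.

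Mixtures of unspecified symmetric distributions have also been studied by Bordes et al. (2006) and Hunter et al. (2007) on the line, and by Lacour and Pham Ngoc (2021) on the circle. There the components share one shape, and the aim is to identify and estimate it. Donoho (1988) showed that quantities such as the order of a mixture admit lower confidence bounds. None of this work determines which densities are finite mixtures of symmetric unimodal densities, or how many components are required.

In this paper we address both problems. For smooth positive circular densities there is no distinction between skew and compound: an exact finite decomposition always exists. For regular densities on the line, the only obstruction lies in the tails, and we measure it sharply. Let $Q$ be the quantile function and $B\ne0$ the limit of Bowley's coefficient of skewness at extreme quantiles. Under regularity conditions, the number of components needed for accuracy $\varepsilon$ is asymptotic to
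$$
\frac{\log\{Q(1-\varepsilon)-Q(\varepsilon)\}}{\log(1+1/|B|)}.
$$

Our constructions use reflections to carry the rising slope of a density onto its falling slope. To finish after finitely many steps, we write a function as a finite sum of differences under irrational rotations. This idea comes from Meisters and Schmidt (1972) and from Laczkovich's (1990) solution of Tarski's circle-squaring problem. We use it in the telescoping form of Marks and Unger (2017).

Section 2 defines the model. Section 3 treats the circle and bounded intervals, and Section 4 treats the line and the testing problem. Section 5 applies the results to standard families. Section 6 compares our model with more restrictive ones, and Section 7 lists what remains open. All proofs are in the Appendix.

## 2. Model

### 2.1. Definition of the model

A *component* with centre $c$ is a nonnegative integrable function that is a nonincreasing function of the distance from $c$. On the circle, distance means arc length. Let $N(f)$ be the least number of components whose sum equals $f$ almost everywhere, with $N(f)=\infty$ if there is no such sum. For a density $f$, this is the least order of a mixture of symmetric unimodal densities equal to $f$.

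We use two approximate versions of this number:

- $N_\varepsilon(f)$ is the minimum of $N(g)$ over densities $g$ within total variation distance $\varepsilon$ of $f$.
- $M_\varepsilon(f)$, defined on the line, is the least order of a mixture of arbitrary symmetric distributions within Kolmogorov distance $\varepsilon$ of $f$.

Clearly $M_\varepsilon(f)\le N_\varepsilon(f)$. The total variation of a function $g$ is written $\mathcal V(g)$.

### 2.2. Components of the mixture

On the line we specify components by their slopes. Let $w\ge0$ be integrable, have a finite first moment and vanish to the left of $c$. Then
$$
h[c,w](x)=\int_{c+|x-c|}^\infty w(z)\,dz,\qquad h[c,w]'(x)=w(2c-x)-w(x), \tag{1}
$$
defines a component with centre $c$. On the circle, adding a nonnegative constant to a component gives another component.

## 3. Mixtures on the circle and on intervals

### 3.1. Existence of exact decompositions

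Finite von Mises mixtures approximate every continuous circular density. Our first result shows that, for a positive smooth density, two more components remove the error entirely.

**Theorem 1.** *Let $f$ be a strictly positive density on the circle.*

*(i) If $f$ is infinitely differentiable, it is a finite mixture of von Mises densities and two further symmetric, strictly unimodal, infinitely differentiable densities. These two can be given arbitrarily small weights, and they are real analytic if $f$ is.*

*(ii) If $f$ is absolutely continuous and $f'\in L^p$ for some $p>1$, then $N(f)<\infty$.*

*(iii) Statement (ii) is false for $p=1$, even for unimodal $f$.*

The proof is in Appendix A.2. Part (ii) covers every positive density with finite Fisher information for location.

### 3.2. Number of components

The next theorem counts components and allows the density to vanish. It underlies all the later upper bounds.

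**Theorem 2.** *Let $f$ be absolutely continuous on $\mathbb R$, zero outside $[-a,b]$, nondecreasing on $[-a,0]$ and nonincreasing on $[0,b]$, with $H=f(0)>0$.*

*(i) If $V=\mathcal V(f')<\infty$, then for an absolute constant $C$,*
$$
N(f)\le\log_2\frac{aV}{H}+\log_2\frac{bV}{H}+C .
$$

*(ii) If $f'\ne0$ almost everywhere on $[-a,b]$, then*
$$
N(f)\ge\log_2\frac{a+b}{\min(a,b)} .
$$

The proof is in Appendix A.3. We apply the theorem to the Kato–Jones density
$$
g_{\rm KJ}(\theta)=\frac1{2\pi}\left\{1+2\gamma\,\frac{\cos(\theta-\mu)-\rho\cos\lambda}{1+\rho^2-2\rho\cos(\theta-\mu-\lambda)}\right\},
$$
where $\mu,\lambda\in[0,2\pi)$, $0\le\rho<1$ and $0\le\gamma\le\bar\gamma=(1-\rho^2)/\{2(1-\rho\cos\lambda)\}$. The extremal densities, with $\gamma=\bar\gamma$, are those used in the identifiable parametrization of Nagasaki et al. (2022).

**Theorem 3.** *There is an absolute constant $C$ such that every Kato–Jones density satisfies*
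$$
N(g_{\rm KJ})\le2\log_2\frac1{1-\rho}+C .
$$
*If $\gamma=\bar\gamma$ and $\sin\lambda\ne0$, then*
$$
\left|N(g_{\rm KJ})-\log_2\frac1{1-\rho}\right|\le\log_2\frac1{|\sin\lambda|}+C .
$$

The proof is in Appendix A.4. For fixed $\lambda$, each halving of $1-\rho$ therefore costs one symmetric component on average.

## 4. Mixtures on the line

Call a density $f$ on $\mathbb R$ *regular* if it is absolutely continuous and unimodal, $\mathcal V(f')<\infty$, and $f$ is convex on $(-\infty,-x_0]$ and on $[x_0,\infty)$ for some $x_0>0$. Either tail may vanish.

### 4.1. Existence of exact decompositions

The mid-quantile function $\{Q(u)+Q(1-u)\}/2$ is constant exactly when the distribution is symmetric; see Doksum (1975). Its boundedness characterizes finite mixtures.

**Theorem 4.** *Let $f$ be regular, with $|f'(x)|\ge\kappa f(x)$ for some $\kappa>0$ and all large $|x|$. The following are equivalent:*

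*(a) $f$ is a finite mixture of symmetric unimodal densities;*

*(b) $f$ is a finite mixture of symmetric distributions;*

*(c) $\sup_{0<u<1}|Q(u)+Q(1-u)|<\infty$.*

The proof is in Appendix A.5. The decay condition holds whenever the tails are log-concave. Thus skewness in the body of a regular density never prevents an exact decomposition.

### 4.2. Number of components

When (c) fails, the number of components grows with the accuracy required. Put
$$
L(u)=Q(1-u)-Q(u),\qquad B=\lim_{u\downarrow0}\frac{Q(1-u)+Q(u)-2Q(1/2)}{L(u)} .
$$
At $u=1/4$ the ratio is Bowley's coefficient; see Groeneveld and Meeden (1984).

**Theorem 5.** *Let $f$ be regular with unbounded support. Assume that, for every $K$, $|xf'(x)|\ge Kf(x)$ for all sufficiently large $|x|$. If $B$ exists and is nonzero, then*
$$
M_\varepsilon(f)\sim N_\varepsilon(f)\sim\frac{\log L(\varepsilon)}{\log(1+1/|B|)}\qquad(\varepsilon\downarrow0).
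$$

The proof is in Appendix A.6. The tail condition is weaker than that of Theorem 4 and allows lognormal tails. To first order, it costs nothing to require unimodal components or to measure the error in total variation.

### 4.3. Testing skewness against mixture

Consider the null hypothesis that independent observations come from a mixture of at most $m$ symmetric unimodal densities. Let $n(m)$ be the least sample size at which some test has size at most $1/4$ and power at least $3/4$ against $f$.

**Theorem 6.** *Under the assumptions of Theorem 5,*
$$
\log L\{1/n(m)\}\sim m\log(1+1/|B|)\qquad(m\to\infty).
$$
*The same holds if the null hypothesis allows arbitrary symmetric components.*

The proof is in Appendix A.7. The rate is attained by a test that uses only $3(m+1)$ tail counts.

## 5. Application

### 5.1. The Pearson system

For symmetric unimodal components, we can say exactly which of Pearson's own skew curves are compound.

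**Corollary 1.** *An asymmetric Pearson density is a finite mixture of symmetric unimodal densities if and only if, up to location and scale, it is a beta density with both shape parameters at least 2.*

The proof is in Appendix A.8.

### 5.2. Standard skew families

The densities in Table 1 satisfy the assumptions of Theorem 5. The entries follow from their extreme quantiles. For example, take the skew-normal density $2\phi(x)\Phi(\alpha x)$ with $\alpha>0$, and put $\tau=(1+\alpha^2)^{1/2}$. Then $Q(1-u)\sim\{2\log(1/u)\}^{1/2}$ and $Q(u)\sim-Q(1-u)/\tau$.

**Table 1.** Asymptotic numbers of components and sample sizes, with $\beta=2\tau/(\tau-1)$.

| Distribution | $B$ | $N_\varepsilon$ | $\log n(m)$ |
|---|---|---|---|
| Skew-normal | $(\tau-1)/(\tau+1)$ | $\log\log(1/\varepsilon)/(2\log\beta)$ | $\beta^{2m+o(m)}$ |
| Gamma with shape $\ge2$; Gumbel | $1$ | $\log_2\log(1/\varepsilon)$ | $2^{m+o(m)}$ |
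| Lognormal with log-scale $\sigma$ | $1$ | $\sigma\{2\log(1/\varepsilon)\}^{1/2}/\log2$ | $(m\log2)^2/(2\sigma^2)$ |

### 5.3. The traffic model

The density fitted by Nagasaki et al. (2022) is positive and analytic. By Theorem 1, it is exactly a finite mixture of analytic symmetric unimodal densities, all but two of them von Mises.

Its extremal morning component has $\rho=0.7266$ and $\lambda=5.3136$. By formula (3) below, this component rises over an arc of about $0.75$ radians, which is less than one eighth of the day. By Theorem 2(ii), it needs at least four symmetric unimodal components. The case for the skew model therefore rests on parsimony and interpretation.

## 6. Comparison with other models

Theorem 3 does not contradict Theorem 1 of Nagasaki et al. (2022), which restricts both the centres and the cosine moments. The second restriction alone accounts for their conclusion.

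**Proposition 1.** *A Kato–Jones density with $\gamma,\rho>0$ and $\lambda\ne0$ is not a finite mixture of symmetric distributions whose cosine moments about their centres are all nonnegative.*

The proof is in Appendix A.9. It uses simultaneous Diophantine approximation, which Miyata et al. (2019) applied to identifiability on the circle.

The von Mises, wrapped normal and wrapped Cauchy distributions have positive cosine moments. Hence the additional components in Theorem 1(i) cannot both be omitted. Our components are also allowed different shapes, so our results are compatible with the identifiability theorems for common-shape mixtures cited in Section 1.

## 7. Conclusion

Symmetry and unimodality of the components do not separate skew from compound distributions among smooth positive circular densities. For regular densities on the line they do so only through the tails, at the rates given in Theorems 5 and 6.

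Several questions remain. We have not evaluated the absolute constants in Theorems 2 and 3. The components constructed for Theorems 2–5 are Lipschitz but need not be smooth. The sharp rate is not determined here for power tails, or for an unbounded mid-quantile function with $B=0$.

## Appendix A. Proofs

For a function $f$ on the line, write
$$
f_\pm(x)=f(\pm x),\qquad d_\pm=-f_\pm',\qquad S_\pm(x)=\int_x^\infty f_\pm(z)\,dz .
$$
When $f$ has its mode at 0, we call $d_-$ and $d_+$, restricted to $x>0$, its left and right slopes.

### A.1. Two lemmas

Let $\mathbb T=\mathbb R/\mathbb Z$. Given $\alpha_1,\dots,\alpha_k\in(0,1)$, put $T_jg(x)=g(x-\alpha_j)$ and consider the equation
$$
g=\sum_{j=1}^k(u_j-T_ju_j). \tag{2}
$$
The first lemma is of a known type (Meisters and Schmidt, 1972; Bourgain, 1986; Laczkovich, 1990; Marks and Unger, 2017). We prove the form that we need.

**Lemma 1.** *(i) There exist $\alpha_1,\alpha_2$ and $C_0$ such that every mean-zero $g$ of bounded variation on $\mathbb T$ satisfies (2) with $k=2$ and $\sup|u_j|\le C_0\mathcal V(g)$.*

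*(ii) Let $1<p\le2$ and $k>p/(p-1)$. For every mean-zero $g\in L^p(\mathbb T)$, there are $\alpha_1,\dots,\alpha_k$ for which (2) holds with $\|u_j\|_1\le C_{p,k}\|g\|_p$.*

*Proof.* For $R=1,2,4,\dots$, let
$$
A_R=\prod_{j=1}^k\frac1R\sum_{n=0}^{R-1}T_j^n,\qquad P_j=\frac{I+T_j^R}2 .
$$
Then $A_1=I$ and $A_{2R}=P_1\cdots P_kA_R$. Hence
$$
A_R-A_{2R}=\sum_{j=1}^k(I-T_j)U_{j,R}A_R,\qquad U_{j,R}=\frac12\Big(\sum_{n=0}^{R-1}T_j^n\Big)\prod_{i<j}P_i .
$$
In both the supremum norm and the $L^1$ norm, $\|U_{j,R}\|\le R/2$. If $\Sigma=\sum_RR\|A_Rg\|$ is finite, then $u_j=\sum_RU_{j,R}A_Rg$ solves (2), and $\|u_j\|\le\Sigma/2$.

Take the $\alpha_j$ independent and uniform, and put $K_R(t)=R^{-1}\sum_{n=0}^{R-1}e^{2\pi int}$. Recall that $\int_0^1|K_R|^2=1/R$ and $\int_0^1|K_R|=O\{\log(2R)/R\}$.

(i) Let $D_R$ be the discrepancy of the $R^2$ points $n_1\alpha_1+n_2\alpha_2$ modulo 1, where $0\le n_1,n_2<R$. The inequalities of Koksma and of Erdős and Turán (Kuipers and Niederreiter, 1974, Chapter 2, Theorems 5.1 and 2.5) give
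$$
\sup|A_Rg|\le D_R\mathcal V(g),\qquad
D_R\le C\Big\{R^{-2}+\sum_{\ell=1}^{R^2}\frac{|K_R(\ell\alpha_1)K_R(\ell\alpha_2)|}{\ell}\Big\}.
$$
Thus $E(D_R)=O\{\log^3(2R)/R^2\}$, and $\sum_RRD_R<\infty$ almost surely. Fix one pair for which this sum is finite.

(ii) Assume $\|g\|_p=1$ and put $\Lambda=R^{k/p}$. Write $g=g_1+g_2$, where $g_1$ and $g_2$ are $g1_{\{|g|\le\Lambda\}}$ and $g1_{\{|g|>\Lambda\}}$ with their means removed. Then $\|g_1\|_2^2\le\Lambda^{2-p}$ and $\|g_2\|_1\le2\Lambda^{1-p}$. By Parseval's identity, $E\|A_Rg_1\|_2^2=R^{-k}\|g_1\|_2^2$. Therefore
$$
E\|A_Rg\|_1\le3R^{-k(p-1)/p}.
$$
So $E(\Sigma)$ is bounded in terms of $p$ and $k$, and some choice of the $\alpha_j$ has $\Sigma\le E(\Sigma)$. $\Box$

A bounded component with centre $c$ has a finite signed measure as its distributional derivative. This measure changes sign under the reflection $x\mapsto2c-x$. On the line it is nonnegative to the left of $c$.

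**Lemma 2.** *Let a bounded function $f$ on $\mathbb R$ be a sum of $m$ components, and let $\nu$ be its distributional derivative. Every interval $A_0$ is contained in a Borel set $A$ with Lebesgue measure $|A|\le2^m|A_0|$ and $\nu(A)\le0$.*

*Proof.* Order the centres as $c_1\le\dots\le c_m$. Let $\nu_k$ be the derivative of the $k$th component, and let $\sigma_kx=2c_k-x$. Define
$$
A_k=A_{k-1}\cup\sigma_k\{A_{k-1}\cap(-\infty,c_k)\},\qquad A=A_m .
$$
Each step at most doubles the measure. Points added at step $k$ or later lie to the right of $c_k$, so $A$ contains $\sigma_k\{A\cap(-\infty,c_k)\}$. Hence $\nu_k(A)\le0$ for every $k$. $\Box$

### A.2. Proof of Theorem 1

A positive smooth function can be approximated in $C^5$ by finite positive combinations of von Mises densities. To see this, convolve with a concentrated von Mises density and replace the integral by a Riemann sum. The same procedure approximates a positive absolutely continuous function with derivative in $L^p$, $p<\infty$, in the norm $\|r\|_\infty+\|r'\|_p$.

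(i) Put $c_1=0$ and $c_2=\pi\sqrt2$. For $\ell\ge1$, the distance from $\ell\sqrt2$ to the integers is at least $1/(4\ell)$, so $|\sin\ell c_2|\ge1/(2\ell)$.

Take $0<t<\min f/6$, and put $k_j(\theta)=t\{2+\cos(\theta-c_j)\}$. Write $f-k_1-k_2=v+r$, where $v$ is a finite positive combination of von Mises densities and $\|r\|_{C^5}$ is as small as we wish. Let $a_\ell$ and $b_\ell$ be the cosine and sine coefficients of $r$, and define
$$
e_2(\theta)=\sum_{\ell\ge1}\frac{b_\ell}{\sin\ell c_2}\cos\ell(\theta-c_2),\qquad e_1=r-e_2 .
$$
Each $e_j$ is symmetric about $c_j$. For $\ell\ge1$, its cosine coefficients about $c_j$ satisfy $|e_{j\ell}|\le|a_\ell|+2\ell|b_\ell|$. Thus $e_j$ is smooth, and analytic if $f$ is. Moreover,
$$
\|e_j\|_\infty+\sum_{\ell\ge1}\ell^2|e_{j\ell}|\le C\|r\|_{C^5}<t
$$
when $r$ is small enough.

Then $h_j=k_j+e_j$ is positive. Since $|\sin\ell s|\le\ell\sin s$ for $0<s<\pi$,
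$$
h_j'(c_j+s)\le-\Big(t-\sum_{\ell\ge1}\ell^2|e_{j\ell}|\Big)\sin s<0 .
$$
So $f=v+h_1+h_2$ is the required decomposition, and $h_1,h_2$ have mass $O(t)$.

(ii) Rescale the circle to $\mathbb T$. We may assume $p\le2$. With $\delta=\min f/2$, write $f=v+\delta+r$, where $v$ is as above and $\|r\|_\infty+\|r'\|_p$ is arbitrarily small.

Apply Lemma 1(ii) to $r'$, remove the means of the $u_j$, and integrate. This gives
$$
r=\bar r+\sum_{j=1}^k(U_j-T_jU_j),
$$
where $\bar r$ is the mean of $r$, each $U_j$ has mean zero, and $\mathcal V(U_j)\le2C_{p,k}\|r'\|_p$. Now
$$
U_j(x)-U_j(x-\alpha_j)=\{U_j(x)+U_j(-x)\}-\{U_j(-x)+U_j(x-\alpha_j)\}.
$$
The two brackets are symmetric about $0$ and $\alpha_j/2$, respectively. So $r-\bar r$ is a sum of $2k$ symmetric mean-zero functions $e$, each of arbitrarily small variation.

Regard such an $e$ as a function of the distance from its centre. By the Jordan decomposition, $e+\mathcal V(e)$ is a sum of two nonnegative functions of that distance, one nonincreasing and one nondecreasing. Both are components, the second being centred at the antipode. Once $|\bar r|+\sum\mathcal V(e)\le\delta$, the remaining constant is nonnegative and is also a component.

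(iii) Take a positive, absolutely continuous, unimodal density with $f'\ge-K$ and $f(t)-f(0)=c/\log(1/t)$ for small $t>0$, where $c>0$. Suppose that it is a sum of $m$ components, with derivatives $\nu_k$ and reflections $\sigma_k\theta=2c_k-\theta$.

Let $\ell(\theta)\in\{0,1,\dots,\infty\}$ be the least number of these reflections needed to bring $\theta$ into $[0,t]$. For a positive integer $R$, put $\varphi=(1-\ell/R)_+$. Then $|\varphi-\varphi\circ\sigma_k|\le1/R$, so
$$
\int\varphi f'=\frac12\sum_k\int(\varphi-\varphi\circ\sigma_k)\,d\nu_k\le\frac CR ,
$$
with $C$ independent of $t$ and $R$.

A product of fewer than $R$ reflections has the form $\theta\mapsto\pm\theta+2\sum n_kc_k$, with integers $|n_k|<R$. Hence $\{\varphi>0\}$ has measure at most $2(2R)^mt$, and
$$
f(t)-f(0)\le C/R+2K(2R)^mt .
$$
Taking $R=\lceil t^{-1/(m+1)}\rceil$ gives $f(t)-f(0)=O(t^{1/(m+1)})$, a contradiction. $\Box$

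### A.3. Proof of Theorem 2

(i) Put $\eta=1/(1+16C_0)$ and $\ell=\eta H/V$. Since $H\le V\min(a,b)$, we have $\ell\le\min(a,b)$.

*Step 1: folding.* Suppose that the right slope vanishes beyond $2c$. Subtract the component $f(c+|x-c|)$, which is supported in $[0,2c]$. The remainder has the same height and the same left slope. Its right slope is $d_+(x)+d_+(2c-x)$ on $(0,c)$ and vanishes beyond $c$. The variation of this slope on $(0,c)$ is at most that of $d_+$ on $(0,2c)$.

Start with $2c=2^j\ell$, where $j=\lceil\log_2(b/\ell)\rceil$, and fold $j$ times. Fold the left side $\lceil\log_2(a/\ell)\rceil$ times in the same way. Both slopes are now supported in $[0,\ell]$.

Rescale the two axes so that $\ell=H=1$. Then $d_\pm$ have mean 1 and variation at most $\eta$ on $(0,1)$. In particular $d_-\ge1-\eta$. As a function on $\mathbb T$, $d_--d_+$ has mean zero and variation at most $4\eta$.

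*Step 2: five more components.* Apply Lemma 1(i) to $d_--d_+$, and set
$$
w_1=u_1+4C_0\eta,\qquad w_2=u_2+4C_0\eta,\qquad w_0=d_--w_1-w_2 .
$$
We have $0\le w_1,w_2\le8C_0\eta$, so $w_0\ge1-\eta-16C_0\eta=0$. Also,
$$
d_-=w_0+w_1+w_2,\qquad d_+=w_0+T_1w_1+T_2w_2 .
$$

For $j=1,2$, split $w_j$ at $1-\alpha_j$. On the two parts, rotation by $\alpha_j$ is translation by $\alpha_j$ and by $\alpha_j-1$. We obtain five pairs $(w,t)$ with $w\ge0$, such that $w$ and $w(\cdot-t)$ vanish outside $[0,1]$ and
$$
d_-=\sum w,\qquad d_+=\sum w(\cdot-t).
$$
Each $w(\cdot-t)$ vanishes to the left of $\max(0,t)\ge t/2$. By (1), the component $h[t/2,w(\cdot-t)]$ has derivative $w(-x)-w(x-t)$. These five components sum to the remainder. Hence
$$
N(f)\le\lceil\log_2(a/\ell)\rceil+\lceil\log_2(b/\ell)\rceil+5 .
$$

(ii) Suppose that $f$ is a sum of $m$ components, and apply Lemma 2 with $A_0=[-a,0]$. Since $\int_{\mathbb R}f'=0$, we get $\int_{A^c}f'\ge0$. But $f'\le0$ on $A^c$, and $f'<0$ almost everywhere on $(0,b)$. So $A$ contains almost all of $[-a,b]$, which gives $a+b\le2^ma$. Reflecting $f$ gives $a+b\le2^mb$. $\Box$

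### A.4. Proof of Theorem 3

Let $\bar g$ be the density with $\gamma=\bar\gamma$. Then $g_{\rm KJ}=(\gamma/\bar\gamma)\bar g+(1-\gamma/\bar\gamma)/(2\pi)$, as in Proposition 1 of Nagasaki et al. (2022). Hence $N(g_{\rm KJ})\le N(\bar g)$.

Put $t=\theta-\mu-\lambda$, and define $\psi$ by $e^{i\psi(t)}=(e^{it}-\rho)/(1-\rho e^{it})$. Since $e^{it}/(1-\rho e^{it})=(\rho+e^{i\psi})/(1-\rho^2)$,
$$
\bar g=\frac1{2\pi}\left\{1+2\bar\gamma\,{\rm Re}\frac{e^{i(t+\lambda)}}{1-\rho e^{it}}\right\}
=\frac{1+\cos(\psi+\lambda)}{2\pi(1-\rho\cos\lambda)},\qquad
\psi'=\frac{1-\rho^2}{1+\rho^2-2\rho\cos t}.
$$

Thus $\bar g$ is unimodal and has exactly one zero. Cut the circle there. The positive level sets of any component below $\bar g$ are concentric arcs avoiding the cut. So $N(\bar g)$ is the same on the circle and on the resulting interval.

The function $1+\cos(\psi+\lambda)$ has height 2 and derivative $-\psi'\sin(\psi+\lambda)$. The variation of this derivative is at most $4\max\psi'+\mathcal V(\psi')\le6\max\psi'$. Hence $V/H\le6/(1-\rho)$, and Theorem 2(i) gives the first assertion.

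Direct differentiation shows that $\bar g'$ has the sign of
$$
2\rho\sin\lambda-(1+\rho^2)\sin\lambda\cos t-(1-\rho^2)\cos\lambda\sin t .
$$
The sinusoid here has squared amplitude $(1-\rho^2)^2+4\rho^2\sin^2\lambda$. The shorter arc of monotonicity therefore has length
$$
\Delta=2\arctan\frac{1-\rho^2}{2\rho|\sin\lambda|}. \tag{3}
$$
For $\rho\ge1/2$, we have $\Delta\le3(1-\rho)/|\sin\lambda|$. The two parts of Theorem 2 now give
$$
\log_2\frac{2\pi|\sin\lambda|}{3(1-\rho)}\le N(\bar g)\le\log_2\frac{12\pi}{1-\rho}+\log_2\frac{18}{|\sin\lambda|}+C .
$$
For $\rho<1/2$, the second assertion follows from the first. $\Box$

### A.5. Proof of Theorem 4

The inverses of $S_+$ and $S_-$ are $Q(1-u)$ and $-Q(u)$. So (c) holds if and only if, for some $s\ge0$,
$$
S_\pm(x+s)\le S_\mp(x)\qquad(x\in\mathbb R). \tag{4}
$$
Every symmetric distribution with centre in $[-s/2,s/2]$ satisfies (4), and (4) is preserved by mixing. Thus (a) implies (b) and (b) implies (c). This part applies to any density whose support is an interval.

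Now assume (4). Place the mode at 0, and enlarge $x_0$ so that convexity and the decay condition hold for $|x|\ge x_0$. For $x\ge x_0$, monotonicity of $d_\pm$ and $f_\pm$ gives
$$
d_\pm(x+2)\le f_\pm(x+1)\le S_\pm(x).
$$
The decay condition gives $d_\pm\ge\kappa f_\pm\ge\kappa^2S_\pm$ and $S_\pm(x+t)\le e^{-\kappa t}S_\pm(x)$ for $t\ge0$. Choose $t$ with $e^{-\kappa t}\le\kappa^2$, and put $T=s+t+2$. Then
$$
d_\pm(x+T)\le S_\mp(x+t)\le d_\mp(x)\qquad(x\ge x_0).
$$

Consequently, for $x\ge x_0$, the terms of the alternating series
$$
w_\pm(x)=d_\pm(x)-d_\mp(x+T)+d_\pm(x+2T)-\cdots
$$
decrease to zero in absolute value. So $0\le w_\pm\le d_\pm$ and $w_\pm(x)+w_\mp(x+T)=d_\pm(x)$.

Let $v_\pm=w_\pm1_{[x_0+T,\infty)}$. Subtract from $f$ the two components $h[T/2,v_+]$ and $h[-T/2,v_-(\cdot+T)]$. By (1), the slopes of the remainder are
$$
d_\pm(x)-v_\pm(x)-v_\mp(x+T)=
\begin{cases}
d_\pm(x),&0<x<x_0,\\
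w_\pm(x),&x_0\le x<x_0+T,\\
0,&x\ge x_0+T.
\end{cases}
$$
The remainder tends to zero at infinity, so it is nonnegative, unimodal and compactly supported.

On $[x_0,x_0+T)$, the terms of the series for $w_\pm$ involve $f'$ on disjoint intervals. The variation of $w_\pm$ there is therefore at most $\mathcal V(f')$. Theorem 2(i) applies to the remainder and gives (a). $\Box$

### A.6. Proof of Theorem 5

*Step 1: tail estimates.* Place the mode at 0, and reflect if necessary so that $B>0$. Put $x_+(u)=Q(1-u)$ and $x_-(u)=-Q(u)$. As $u\downarrow0$,
$$
x_+(u)\to\infty,\qquad\frac{x_-(u)}{x_+(u)}\to q=\frac{1-B}{1+B},\qquad\log L(u)\sim\log x_+(u).
$$
Note that $0\le q<1$ and $2/(1-q)=1+1/B$.

For each $K$ and all large $x$, the tail condition gives $f_\pm(\xi x)\le\xi^{-K}f_\pm(x)$ for every $\xi\ge1$. Hence
$$
S_+(\xi x)=o\{S_+(x)\}\qquad(\xi>1). \tag{5}
$$
By the definition of $q$, for large $x$ we have $S_-(s'x)\ge S_+(x)$ if $0<s'<q$, and $S_-(s'x)\le S_+(x)$ if $s'>q$. Taking $s'$ strictly between $s$ and $q$ and using (5), we obtain
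$$
S_+(x)=o\{S_-(sx)\}\quad(0<s<q),\qquad S_-(sx)=o\{S_+(x)\}\quad(s>q). \tag{6}
$$
For large $x$ and $\xi>1$,
$$
\tfrac12(\xi-1)^2x^2d_\pm(\xi x)\le\int_x^\infty(z-x)d_\pm(z)\,dz=S_\pm(x)\le x^2d_\pm(x).
$$
The first inequality uses convexity, and the second uses the tail condition with $K=2$. Taking $\xi$ close to 1 turns (5) and (6) into
$$
d_+(2x)=o\{d_+(x)\},\qquad d_-(x)=o\{d_+(x)\},\qquad d_+(x)=o\{d_-(sx)\}\quad(0<s<q). \tag{7}
$$
By integration, the last two relations also hold with $f_\pm$ in place of $d_\pm$.

*Step 2: the lower bound.* Fix $s\in(q,1)$ and $\xi>1$, and put $\beta=2\xi/(1-s)$. By (5) and (6), there is $t_0>0$ such that
$$
S_-(st)+2S_+(\xi t)\le S_+(t)/4\qquad(t\ge t_0). \tag{8}
$$
Put $t_j=t_0\beta^j$ and $u_j=S_+(t_j)$. Then $u_{j+1}\le u_j/8$.

Let $G$ be a mixture of at most $m$ symmetric distributions. The $m+1$ intervals $((1-s)t_j/2,\ \xi t_j)$, $0\le j\le m$, are disjoint, so one of them contains no centre. Fix that $j$.

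A symmetric distribution with centre at most $(1-s)t_j/2$ gives no more mass to $(t_j,\infty)$ than to $(-\infty,-st_j)$. One with centre at least $\xi t_j$ gives mass at least $1/2$ to $[\xi t_j,\infty)$. Therefore
$$
G(t_j,\infty)\le G(-\infty,-st_j)+2G[\xi t_j,\infty).
$$
Comparison with (8) shows that one of these three half-lines, say $A$, satisfies
$$
\Big|G(A)-\int_Af\Big|\ge u_j/8 . \tag{9}
$$
Thus $M_\varepsilon(f)\le m$ implies $\varepsilon\ge u_{m+1}$, that is, $x_+(\varepsilon)\le t_0\beta^{m+1}$. Letting $\varepsilon\downarrow0$, and then $s\downarrow q$ and $\xi\downarrow1$, proves the lower bound.

*Step 3: truncation.* For the upper bound, fix $s\in(0,q)$ if $q>0$, and take $s=0$ if $q=0$. Now put $\beta=2/(1-s)\ge2$.

Choose $y_0\in(0,f(0))$ and write $\{f\ge y_0\}=[l,r]$. If $q>0$, take $y_0$ small enough that $d_-$ is nonincreasing on $[|l|,\infty)$. By (7), we can choose $b_0>\max(|l|,r)$ with the following properties. Both slopes are nonincreasing on $[b_0,\infty)$, we have $f(-b_0)\le y_0/2$, and for $x\ge b_0$,
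$$
d_+(2x)\le d_+(x)/4,\qquad d_-(x)\le d_+(x),\qquad f_-(x)\le f_+(x), \tag{10}
$$
$$
10\,d_+(x)\le d_-(sx),\qquad f_+(x)\le f_-(sx)\qquad\text{if }s>0. \tag{11}
$$

Put $b_j=b_0\beta^j$. Let $J$ be the least integer with $b_J\ge4x_+(\varepsilon)$, and let $y=f(b_J)$. For small $\varepsilon$, we have $y\le y_0/2$ and, by (5),
$$
\int\min(f,y)\le2b_Jy+2S_+(b_J)\le6S_+(b_J/2)\le\varepsilon .
$$
After normalization, $(f-y)_+$ is therefore within total variation distance $\varepsilon$ of $f$.

Write $(f-y)_+=(f-y_0)_++F$. By Theorem 2(i), the first term needs a finite number of components that does not depend on $\varepsilon$. The second has derivative
$$
g=f'1_{I\setminus[l,r]},\qquad I=\{f>y\}\subset[-b_J,b_J].
$$
We shall prove that $N(F)\le J+O(1)$. Since $J=\log x_+(\varepsilon)/\log\beta+O(1)$, this gives the upper bound, on letting $s\uparrow q$ when $q>0$.

*Step 4: the reflections.* Divide $[-b_J,b_J]$ into the core $D=[-b_0,b_0]$, the left block $E_-=[-b_J,-b_0)$, and the right blocks $E_j=(b_j,b_{j+1}]$ for $0\le j<J$. Define
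$$
\sigma z=-z\quad(z\in E_-),\qquad\sigma z=2b_j-z\quad(z\in E_j).
$$
For $z\in E_j$, the choice of $\beta$ gives
$$
-sz\le\sigma z<b_j . \tag{12}
$$
By (10)–(12), $f(\sigma z)\ge f(z)$ on every block. So $\sigma$ maps $I\setminus D$ into $I$.

Follow the orbit of a point under $\sigma$, stopping when it enters $D$. By (12), the indices of the right blocks visited never increase. A return to the same right block passes through $E_-$ and multiplies the position by at most $s$. Each right block is therefore visited at most $k_0$ times, where $k_0$ depends only on $s$. In particular, every orbit reaches $D$ within $2k_0J+1$ steps.

Let $W(x)$ be the sum of $g(z)$ over the finitely many $z$ whose orbit contains $x$, including $z=x$. Then $W=0$ outside $I$, and
$$
W(x)=g(x)+\sum_{z:\,\sigma z=x}W(z). \tag{13}
$$

*Step 5: the signs of $W$.* We claim that
$$
g/2\le W\le g\quad\text{on }(-\infty,l),\qquad W\le0\quad\text{on }[l,\infty). \tag{14}
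$$
We use induction on the length of the longest orbit segment ending at $x$, and we may assume $x\in I$. By the inductive hypothesis, points preceding $x$ on an orbit satisfy $W\le0$ in the right blocks and $0\le W\le g$ in $E_-$.

Suppose first that $x\ge l$, so that $g(x)\le0$. The only term of (13) that can be positive is $W(-x)$, which occurs when $x>b_0$. In that case $W(-x)\le d_-(x)\le d_+(x)=-g(x)$. Hence $W(x)\le0$.

Suppose next that $x<l$. All preimages of $x$ lie in right blocks, so $W(x)\le g(x)=d_-(|x|)$. If $s=0$, there are no preimages and equality holds. If $s>0$, expand (13) repeatedly, discarding the nonnegative terms that come from $E_-$. This gives
$$
W(x)\ge g(x)-\sum_{z\in Z}d_+(z),
$$
where $Z$ is the set of points $z\ne x$ whose orbits reach $x$ through right blocks only.

By (12), every point of $Z$ is at least $z_0=\max(|x|/s,b_0)$. Let $i\ge0$ be the least integer with $b_{i+1}\ge z_0$. Along these orbits the block indices decrease strictly. A point of $Z\cap E_{i+n}$ is thus determined by which of $E_i,\dots,E_{i+n-1}$ it visits before $x$, and there are at most $2^n$ such points. For $n\ge1$, they exceed $2^{n-1}z_0$. By (10) and (11),
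$$
\sum_{z\in Z}d_+(z)\le\Big(1+\sum_{n\ge1}2^n4^{1-n}\Big)d_+(z_0)=5d_+(z_0)\le\tfrac12d_-(sz_0)\le\tfrac12d_-(|x|).
$$
This proves (14).

*Step 6: the remainder.* By (14), the $J+1$ functions
$$
h[b_j,-W1_{E_j}]\quad(0\le j<J),\qquad h[0,(W1_{E_-})(-\,\cdot)]
$$
are components. By (1) and (13), their derivatives sum to $W1_{D^c}-(W-g)=g-W1_D$. Subtracting them from $F$ leaves a compactly supported function $F_0$ with $F_0'=W1_D$. By (14), $F_0$ is unimodal, with height
$$
F_0(l)\ge\frac12\int_{-b_0}^lg=\frac12\big[y_0-\max\{y,f(-b_0)\}\big]\ge\frac{y_0}4 .
$$
Its support lies in the fixed interval $D$. By Theorem 2(i), it remains to bound $\mathcal V(W1_D)$ independently of $\varepsilon$.

Partition $[-b_J,b_J]$ according to the sequence of blocks visited before reaching $D$. Each cell is an interval, mapped isometrically into $D$. The function $W1_D$ is the sum of the restrictions of $g$ to the cells, transported by these isometries. Hence
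$$
\mathcal V(W1_D)\le\mathcal V(g)+2\sum_{\text{cells}}\ \sup_{\text{cell}}|g| ,
$$
and $\mathcal V(g)\le\mathcal V(f')+4\|f'\|_\infty$.

Every cell other than $D$ visits a right block. Suppose that the first one is $E_j$. Then $|g|\le d_+(b_j)$ on the cell. Its sequence of blocks is determined by:

- whether it starts in $E_-$;
- the number of visits to each $E_i$, $i\le j$;
- for each $E_i$ visited, whether the last visit is followed by $E_-$.

There are at most $2(2k_0+1)^{j+1}$ possibilities. The sum over cells is therefore at most
$$
\|f'\|_\infty+2\sum_{j\ge0}(2k_0+1)^{j+1}d_+(b_j).
$$
This series does not involve $\varepsilon$. It converges because $d_+(b_{j+1})/d_+(b_j)\to0$ by (7). Thus $N(F_0)=O(1)$ and $N(F)\le J+O(1)$. $\Box$

### A.7. Proof of Theorem 6

Put $\varepsilon=1/\{4n(m)\}$. If $N_\varepsilon(f)\le m$, then the law of the sample under some null density is within total variation distance $1/4$ of its law under $f$. No test could then have the required size and power. Hence $N_\varepsilon(f)>m$. It follows that $n(m)\to\infty$, and Theorem 5 together with (5) gives
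$$
\log L\{1/n(m)\}\ge\{1+o(1)\}\,m\log(1+1/|B|).
$$

For the converse, use the notation of Step 2 in Appendix A.6. Reject the null hypothesis when, for every $j\le m$, each of the three half-lines has empirical frequency within $u_j/16$ of its probability under $f$. These probabilities are at most $u_j$. By Chebyshev's inequality, the probability under $f$ of not rejecting is at most
$$
\sum_{j\le m}\frac{768}{nu_j}\le\frac{1536}{nu_m}.
$$

Now let $G$ be any mixture of at most $m$ symmetric distributions. Take $A$ as in (9), and put $\delta=|G(A)-\int_Af|\ge u_j/8$. Then $G(A)\le9\delta$. Rejection requires the empirical frequency of $A$ to differ from $G(A)$ by at least $\delta/2$. This has probability at most $36/(n\delta)\le288/(nu_m)$.

Thus $n(m)\le C/u_m$ for either null hypothesis. By (5), $1/n(m)\ge u_{m+1}$ for large $m$, so $x_+\{1/n(m)\}\le t_0\beta^{m+1}$. Letting $\beta\downarrow1+1/|B|$ completes the proof. $\Box$

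### A.8. Proof of Corollary 1

Up to an affine map, an asymmetric Pearson distribution is a beta, gamma, inverse gamma, beta prime or type IV distribution.

The gamma, inverse gamma and beta prime distributions are supported on a half-line. An asymmetric type IV distribution has power tails with equal exponents and unequal constants. In all these cases the mid-quantile function is unbounded, so the first paragraph of Appendix A.5 excludes a finite mixture.

Let $f(x)\propto x^{a-1}(1-x)^{b-1}$ on $(0,1)$, where we may assume $a<b$. If $a\ge2$, then $\mathcal V(f')<\infty$ and Theorem 2(i) applies.

If $a<1$, some component of a finite decomposition would be unbounded near 0. Its centre would be 0, so it would put mass on the negative half-line, which is impossible.

Finally, let $1\le a<2$ and suppose that $N(f)=m<\infty$. The negative part of the derivative $\nu$ of $f$ has density at most $C\max\{1,(1-x)^{b-2}\}$. Lemma 2 with $A_0=[0,t]$ gives
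$$
f(t)=\nu(A_0)\le-\nu(A\setminus A_0)=O\big\{(2^mt)^{\min(b-1,1)}\big\}\qquad(t\downarrow0).
$$
This is impossible, because $f(t)$ is of order $t^{a-1}$ and $a-1<\min(b-1,1)$. $\Box$

### A.9. Proof of Proposition 1

Suppose that such a mixture exists, with centres $c_1,\dots,c_m$. Equating trigonometric moments about $\mu+\lambda$ gives
$$
\gamma\rho^{p-1}e^{-i\lambda}=\sum_{k=1}^ma_{kp}\,e^{ip(c_k-\mu-\lambda)},\qquad a_{kp}\ge0,\quad p\ge1 .
$$
Choose $\delta\in(0,\pi/2)$ smaller than the distance from $\lambda$ to $2\pi\mathbb Z$. By Dirichlet's theorem, there is $p\ge1$ such that every $p(c_k-\mu-\lambda)$ is within $\delta$ of $2\pi\mathbb Z$. For this $p$, the right-hand side lies in the convex cone $\{re^{i\varphi}:r\ge0,\ |\varphi|\le\delta\}$, while the left-hand side does not. $\Box$
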